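\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\independent}{\perp\!\!\!\perp}

\title{Identifying Effects of Long-Term Treatments\\ from Comparability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Huang, Wang, Yuan, Zhao, and Zhang recovers the effect of a long-term treatment from a short experiment by composing transitions observed during the experiment. It assumes longitudinal surrogacy and comparability, and its proof expands the law of the surrogates over paths and invokes a Markov property. We give a one-paragraph proof that follows only the distribution of the current surrogate within each arm. It uses randomization, comparability, and the law of total probability. It needs no path expansion, no Markov property, and no surrogacy assumption, and it covers continuous variables and stratified designs. A two-period example shows that the Markov property does not follow from the original assumptions, so the new proof also closes a gap.
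\end{abstract}

\section{Introduction}
\label{sec:intro}

An A/B test may last a few weeks, while the product change it evaluates stays in place much longer. \citet{huang} show how to bridge the two horizons. One learns from the experiment how a vector of intermediate outcomes, called surrogates, moves over a short interval. One then applies these transitions repeatedly and predicts the final outcome from the last surrogate. Their main result, Theorem~1, states that this procedure gives the average effect of the long-term treatment. It has two hypotheses. Longitudinal surrogacy asks that the surrogates screen off past treatments, and comparability asks that the transitions be stable over time.

The original proof first establishes the formula for each value of the initial surrogate, and averages over that value at the end. The initial surrogate therefore appears as a conditioning variable in every transition, and a Markov property is needed to remove it.

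We avoid this work by never conditioning on the initial surrogate. For any process, Markov or not, the next marginal distribution is obtained by applying the conditional law of the next state given the current state to the current marginal distribution. Comparability says that this conditional law is the one seen in the experiment, and the theorem follows. We obtain the same conclusion with the surrogacy hypothesis deleted (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}.

The fact about marginal distributions on which we rely is classical. It underlies the replacement of history-dependent control rules by memoryless ones in \citet{derman}, and the validity of the Aalen--Johansen estimator of occupation probabilities for non-Markov processes \citep{datta}. See \citet{gyongy} for a counterpart for It\^o processes. Our contribution is to observe that this fact suffices for the theorem of \citet{huang}. We know of no earlier proof of that theorem other than theirs.

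Surrogacy conditions go back to \citet{prentice}, and \citet{athey} combine one with a comparability condition to study short-term treatments. For long-term treatments, \citet{tran} and \citet{vanderlaan} identify discounted effects through value functions in a Markov decision process, so the Markov property is among their hypotheses. The closest precedent in this literature is \citet[Proposition~2.5]{tang}, who obtain discounted effects by iterating a linear transition in each arm. They describe their model as Markovian, but their formal assumption on the dynamics restricts only one-step conditional means. That proposition anticipates the linear case below (Theorem~\ref{thm:linear}). It does not treat nonlinear transitions.

\section{The Longitudinal Surrogate Framework}
\label{sec:framework}

\subsection{Problem Setup}
\label{sec:setup}

We work in the setting of \citet[Section~2.1]{huang}. Subjects are identically distributed, so we omit the subject index. The horizon has $T$ periods, of which the first $T_E$ are observed. A subject has covariates $X\in\bR^R$ and a pre-treatment surrogate $S_0\in\bR^D$. In period $t\in\{1,\dots,T\}$ the subject has a treatment $W_t\in\{0,1\}$, a surrogate $S_t\in\bR^D$, and a primary outcome $Y_t\in\bR$. Write $W_{a:b}=(W_a,\dots,W_b)$.

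In this setting a subject never changes arms, so $W_1=\dots=W_T=:W$. Let $Y_t(w)$ and $S_t(w)$ be the potential outcomes when treatment $w$ is given in every period. Then $Y_t=Y_t(W)$ and $S_t=S_t(W)$. The primary outcomes are integrable. Assignment is randomized, possibly within strata of $X$:
\begin{equation}
W\independent\big(S_0,\{Y_t(w),S_t(w)\}_{t,w}\big)\mid X,
\qquad 0<\Pr(W=1\mid X)<1.
\label{eq:random}
\end{equation}
The estimand is the average effect of the long-term treatment,
\[
\tau_T=\bE[Y_T(1)-Y_T(0)].
\]
Fix times $0=t_0<t_1<\dots<t_K<t_{K+1}=T$, and put $\bT=\{t_1,\dots,t_K\}$ and $\Delta t_k=t_k-t_{k-1}$.

\subsection{The Existing Proof and Its Challenge}
\label{sec:existing}

The proof of \citet{huang} conditions on $S_0$ and writes the conditional mean of $Y_T$ as a sum over all paths $(s_{t_1},\dots,s_{t_K})$. It removes $S_0$ and the earlier treatments from each later factor, shifts the factors to time zero, and reassembles the sum. The removal of $S_0$ relies on the Markov property
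\begin{equation}
(Y_{t'},S_{t'})\independent S_{t''}\mid S_t,X,
\qquad t\in\bT,\quad t''\le t<t',
\label{eq:markov}
\end{equation}
which is presented there as a consequence of surrogacy. Example~\ref{ex:markov} shows that \eqref{eq:markov}, and the formula conditional on $S_0$, can fail when both of their assumptions hold. A proof under those assumptions must therefore bypass the conditional formula.

\subsection{Identification Assumptions and Results}
\label{sec:results}

\subsubsection{Longitudinal surrogate model.}

We recall the assumptions and definitions of \citet{huang}. The first assumption is stated for comparison and is not used in either theorem.

\begin{assumption}[Longitudinal Surrogacy]
\label{asp:surrogacy}
For $t\in\bT$ and $t<t'\le T$, we have $(Y_{t'},S_{t'})\independent W_{1:t}\mid S_t,X$.
\end{assumption}

\begin{definition}[Surrogate and Pivot Indices]
\label{def:indices}
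For $1\le\delta\le T$, let
\begin{align*}
h_\delta(s,x,w)&=\bE[Y_\delta\mid S_0=s,\ X=x,\ W=w],\\
P_\delta(s,x,w;\,\cdot\,)&=\Pr(S_\delta\in\cdot\mid S_0=s,\ X=x,\ W=w).
\end{align*}
The function $h_\delta$ is the surrogate index. We write $G_\delta(s,x,w)$ for a fresh random draw from $P_\delta(s,x,w;\,\cdot\,)$. Its mean $g_\delta(s,x,w)$, when it exists, is the pivot index.
\end{definition}

\begin{assumption}[Comparability]
\label{asp:comparability}
The support of the outcomes does not change over time. For each $\delta\ge1$, the conditional law of $(Y_{t+\delta},S_{t+\delta})$ given $(S_t,X,W_{t+1:t+\delta})$ is the same for all $0\le t\le T-\delta$.
\end{assumption}

As in \citet{huang}, this common conditional law is regarded as specified at every $(s,x,w)$, and the indices are computed from it.\footnote{The choice of version is immaterial when the laws of $(S_t,X,W)$, $0\le t\le T$, have the same null sets. Two versions at time zero then differ on a set that is null at every time.}

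The case $T=2T_E$ and $\bT=\{T_E\}$ shows the idea. Fix $X=x$ and $W=w$. By comparability, $Y_T$ has the same mean as $h_{T_E}(S_{T_E},x,w)$. This mean depends only on the distribution of $S_{T_E}$, which is also the distribution of $G_{T_E}(S_0,x,w)$. How $Y_T$ depends on $S_0$ never enters. The general statement is as follows.

\begin{theorem}[Longitudinal Surrogate Model]
\label{thm:main}
Under Assumption~\ref{asp:comparability}, for each $w\in\{0,1\}$,
\begin{equation}
\bE[Y_T(w)]=\Phi(w):=
\bE\Big[h_{\Delta t_{K+1}}\big(G_{\Delta t_K}(\cdots G_{\Delta t_1}(S_0,X,w)\cdots,X,w),X,w\big)\Big].
\label{eq:main}
\end{equation}
The last expectation averages over the population law of $(S_0,X)$ and the $K$ successive draws. In particular, $\tau_T=\Phi(1)-\Phi(0)$.
\end{theorem}

Theorem~1 of \citet{huang} is the identity $\tau_T=\Phi(1)-\Phi(0)$ under Assumptions~\ref{asp:surrogacy} and~\ref{asp:comparability} together, so it is contained in Theorem~\ref{thm:main}. When every $\Delta t_k\le T_E$, the right side involves only the observed periods.

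\subsubsection{Linear surrogate model.}

The second theorem of \citet{huang} replaces the draws by their means. It too holds without surrogacy.

\begin{assumption}[Linearity of Surrogates]
\label{asp:linear}
For each $\delta$, $x$, and $w$, the maps $s\mapsto h_\delta(s,x,w)$ and $s\mapsto g_\delta(s,x,w)$ are well defined and affine.
\end{assumption}

\begin{theorem}[Linear Surrogate Model]
\label{thm:linear}
Under Assumptions~\ref{asp:comparability} and~\ref{asp:linear}, the conclusion of Theorem~\ref{thm:main} holds with each $G_{\Delta t_k}$ replaced by $g_{\Delta t_k}$.
\end{theorem}

\section{Discussion of Assumptions}
\label{sec:discussion}

This section explains what is gained by dropping the Markov property and surrogacy. The proofs of the two theorems do not depend on it.

\subsection{The Markov Property}

\begin{example}[The formula holds only after averaging]
\label{ex:markov}
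Take $T=2$, $\bT=\{1\}$, and no covariates. Let $A$, $B$, and $W$ be independent and uniform on $\{0,1\}$. For $\theta\in\{0,1\}$, set
\[
S_0=A,\qquad S_1(w)=B,\qquad S_2(w)=A,\qquad Y_t(w)=(1+\theta w)S_t(w).
\]
For $t=0,1$, the variable $S_{t+1}$ is uniform and independent of $(S_t,W)$, and $Y_{t+1}$ is a fixed function of $(S_{t+1},W)$. This gives Assumption~\ref{asp:comparability} for $\delta=1$, and for $\delta=2$ there is nothing to compare. Moreover, $h_1(s,w)=(1+\theta w)/2$.

If $\theta=0$, then $W$ is independent of all the outcomes jointly, so Assumption~\ref{asp:surrogacy} holds as well. Yet $S_2=S_0$ violates \eqref{eq:markov}, and
\[
\bE[Y_2\mid S_0=s,\ W=w]=s\ne\tfrac12=\bE[h_1(G_1(s,w),w)],\qquad s\in\{0,1\}.
\]
The two sides differ at every $s$, although their averages agree.

If $\theta=1$, then Assumption~\ref{asp:surrogacy} fails, since $\Pr(Y_2=2\mid S_1,W)=W/2$. Theorem~\ref{thm:main} still gives the correct effect, $\tau_2=1/2$.
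\end{example}

\subsection{The Surrogacy Assumption}

When subjects never change arms, independence from past treatment is also independence from current treatment. Assumption~\ref{asp:surrogacy}, taken literally, is therefore very restrictive.

\begin{proposition}
\label{prop:zero}
Suppose that Assumptions~\ref{asp:surrogacy} and~\ref{asp:comparability} hold with $K\ge1$, and that the laws of $(S_t,X,W)$, $0\le t\le T$, have the same null sets. Then $\tau_T=0$.
\end{proposition}

The appendix of \citet{huang} applies surrogacy with the later treatments $W_{t+1:t'}$ kept among the conditioning variables, and this is presumably the intended meaning. In their design that version holds automatically, because $W_{t+1:t'}$ determines $W_{1:t}$. Theorem~\ref{thm:main} covers both readings.

The conditional version has content in designs where subjects may switch arms, which \citet{huang} exclude. Under that version our proof extends to such designs, again without a Markov property; see Appendix~\ref{app:switch}.

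\section{Conclusions and Future Research}

The effect of a long-term treatment is a difference of two means, and identifying it requires only the marginal distributions of the surrogates within each arm and stratum. Comparability alone carries these distributions forward. It remains a strong assumption, since it concerns periods that have not been observed. One question for future work is how efficiently $\tau_T$ can be estimated under comparability without a Markov property.

\begin{thebibliography}{9}
\small

\bibitem[Athey et~al.(2025)]{athey}
Athey S, Chetty R, Imbens GW, Kang H (2025) The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. \emph{Rev. Econom. Stud.}, doi:10.1093/restud/rdaf087.

\bibitem[Datta and Satten(2001)]{datta}
Datta S, Satten GA (2001) Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statist. Probab. Lett.} 55(4):403--411.

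\bibitem[Derman and Strauch(1966)]{derman}
Derman C, Strauch RE (1966) A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.} 37(1):276--278.

\bibitem[Gy\"ongy(1986)]{gyongy}
Gy\"ongy I (1986) Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71(4):501--516.

\bibitem[Huang et~al.(2023)]{huang}
Huang S, Wang C, Yuan Y, Zhao J, Zhang B (2023) Estimating effects of long-term treatments. arXiv:2308.08152. Journal version in \emph{Management Sci.}, doi:10.1287/mnsc.2023.02575.

\bibitem[Prentice(1989)]{prentice}
Prentice RL (1989) Surrogate endpoints in clinical trials: Definition and operational criteria. \emph{Statist. Medicine} 8(4):431--440.

\bibitem[Tang et~al.(2022)]{tang}
Tang Z, Duan Y, Zhang S, Li L (2022) A reinforcement learning approach to estimating long-term treatment effects. arXiv:2210.07536.

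\bibitem[Tran et~al.(2024)]{tran}
Tran A, Bibaut A, Kallus N (2024) Inferring the long-term causal effects of long-term treatments from short-term experiments. \emph{Proc. 41st Internat. Conf. Machine Learning}, PMLR 235. arXiv:2311.08527.

\bibitem[van der Laan et~al.(2025)]{vanderlaan}
van der Laan L, Hubbard D, Tran A, Kallus N, Bibaut A (2025) Semiparametric double reinforcement learning with applications to long-term causal inference. arXiv:2501.06926.

\end{thebibliography}

\appendix

\section{Missing Proofs}

For a probability measure $\mu$, a transition kernel $P$, and a function $f$, we use the standard notation
\[
\mu P=\int\mu(ds)\,P(s;\,\cdot\,),\qquad
\mu f=\int f\,d\mu,\qquad
(Pf)(s)=\int P(s;ds')\,f(s').
\]
Thus $\mu P$ is the law of a draw from $P(S;\,\cdot\,)$ when $S$ has law $\mu$. Statements conditional on $X=x$ hold for almost every $x$. By \eqref{eq:random}, this has the same meaning in each arm as in the population.

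\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $x$ and $w$, and suppress them in $P_\delta$ and $h_\delta$. Let $\mu_t$ be the law of $S_t$ given $X=x$ and $W=w$. Conditioning on $W_{t+1:t+\delta}$ is the same as conditioning on $W$. So Assumption~\ref{asp:comparability} says that, given $S_t=s$, $X=x$, and $W=w$, the surrogate $S_{t+\delta}$ has law $P_\delta(s;\,\cdot\,)$ and the outcome $Y_{t+\delta}$ has mean $h_\delta(s)$. Averaging over $s$ gives
\begin{equation}
\mu_{t+\delta}=\mu_tP_\delta,
\qquad
\bE[Y_{t+\delta}\mid X=x,\ W=w]=\mu_th_\delta.
\label{eq:step}
\end{equation}
Use the second identity on the last interval and the first identity on the others:
\begin{equation}
\bE[Y_T\mid X=x,\ W=w]
=\mu_{t_K}h_{\Delta t_{K+1}}
=\mu_0P_{\Delta t_1}\cdots P_{\Delta t_K}h_{\Delta t_{K+1}}.
\label{eq:chain}
\end{equation}
By \eqref{eq:random}, the left side is $\bE[Y_T(w)\mid X=x]$, and $\mu_0$ is the law of $S_0$ given $X=x$. The right side is then, by the definition of the draws, the nested expectation in \eqref{eq:main} conditional on $X=x$. Integrating over the law of $X$ proves \eqref{eq:main}. The integrals converge absolutely, because Jensen's inequality gives $\mu_{t_K}|h_{\Delta t_{K+1}}|\le\bE[\,|Y_T(w)|\mid X=x]$.
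\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Fix $x$ and $w$ as above. If $f$ is affine, then $P_\delta f=f\circ g_\delta$, which is again affine. Hence
\[
P_{\Delta t_1}\cdots P_{\Delta t_K}h_{\Delta t_{K+1}}
=h_{\Delta t_{K+1}}\circ g_{\Delta t_K}\circ\cdots\circ g_{\Delta t_1}.
\]
Substitute this in \eqref{eq:chain}, as Fubini's theorem permits, and integrate over the law of $X$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zero}}

\begin{proof}
By Assumption~\ref{asp:surrogacy}, the conditional law of $(Y_{t_1+1},S_{t_1+1})$ given $(S_{t_1},X,W)$ has a version that does not depend on $W$. It agrees with the common one-step law of Assumption~\ref{asp:comparability} outside a set that is null at time $t_1$, and hence null at every time. We may therefore take this version as the common law, so that $P_1$ and $h_1$ do not depend on $w$. Theorem~\ref{thm:main}, applied to the partition into unit intervals, gives $\tau_T=\Phi(1)-\Phi(0)=0$.
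\end{proof}

\section{Designs That Allow Switching}
\label{app:switch}

Let $W_{1:T}$ be any random sequence that is independent of $S_0$ and the potential outcomes, jointly, given $X$. Suppose that both constant sequences have positive probability given $X$, and that potential outcomes at time $t$ depend on the treatment sequence only through its first $t$ entries. In Definition~\ref{def:indices}, read $W=w$ as $W_1=\dots=W_\delta=w$. Suppose that Assumption~\ref{asp:comparability} holds, and that
\begin{equation}
(Y_{t'},S_{t'})\independent W_{1:t}\mid S_t,X,W_{t+1:t'},
\qquad t\in\bT,\quad t<t'\le T.
\label{eq:conditional}
\end{equation}
Then \eqref{eq:main} still holds.

To see this, read $W=w$ in Appendix~\ref{app:main} as $W_1=\dots=W_T=w$. For $(t,t')=(t_{k-1},t_k)$, consider the conditional law of $(Y_{t'},S_{t'})$ given $(S_t,X,W_{1:T})$. Randomization gives
\[
W_{t'+1:T}\independent(S_t,Y_{t'},S_{t'})\mid X,W_{1:t'},
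\]
so $W_{t'+1:T}$ may be dropped from the conditioning. If $t>0$, then \eqref{eq:conditional} lets us drop $W_{1:t}$ as well. What remains is the conditional law in Assumption~\ref{asp:comparability}. Thus \eqref{eq:step} holds on each interval of the partition, and the rest of the proof is unchanged.

\end{document}
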